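\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vv}{\mathbf v}
\newcommand{\vx}{\mathbf x}
\newcommand{\vn}{\mathbf n}
\newcommand{\vz}{\mathbf z}
\newcommand{\vu}{\mathbf u}
\newcommand{\vw}{\mathbf w}
\newcommand{\Tend}{\mathcal T_{\mathrm{end}}}
\newcommand{\err}{\operatorname{err}}

\title{Benign overfitting of shallow ReLU networks in nearly linear dimension,\\ and the signal strength at which it stops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a two-layer ReLU network trained by gradient descent on the hinge loss, using $2n$ points in dimension $d$ with signal strength $\gamma$ and $2k$ flipped labels. Known benign overfitting guarantees for this problem need $d\gtrsim n^2\log n$, and have been extended to smaller $d$ only for leaky activations. We prove that $d\gtrsim n\log n$ suffices for a ReLU network of logarithmic width. The network reaches zero loss and its test error is $\exp(-\Theta(nd\gamma^2))$, which improves the previous exponent by a factor of $n$. We also locate the transition to no-overfitting, including its constant. Every corrupt point is fitted when $\gamma(n-2k)/(1-\gamma)$ is slightly below one, and none is fitted when it is slightly above one. Beyond the transition we obtain a test error exponent of order $d\min\{n\gamma^2,1/k\}$. The proofs replace near orthogonality with two decoupling arguments: a pairing of points with identical update histories early in training, and a leave-one-out comparison for a convex surrogate of the loss later on.
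\end{abstract}

\section{Introduction}

A neural network can fit incorrect labels exactly and still predict well on new data \citep{zhang}. This behavior, called \emph{benign overfitting}, is well understood for linear predictors \citep{bartlett,chatterji}. For networks that learn features, the standard test case is a mixture of two clusters in which some labels have been flipped. Most analyses of this case take the dimension to be at least quadratic in the sample size. The inputs are then so close to orthogonal that the effect of a point's own gradient on its activations exceeds the worst possible combined effect of the noise in all the other points.

This assumption is particularly hard to remove for ReLU networks. A point that activates no neuron contributes no gradient, so training can stop without fitting it. To prove interpolation one has to exclude this for every point, and spectral properties of the data control only the average point. We give such a pointwise analysis when the dimension exceeds the sample size by a logarithmic factor.

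\subsection{Contributions and related work}

We work in the model of \citet{george}. Their main theorem shows that gradient descent (GD) on the hinge loss reaches zero loss, with test error at most $\exp(-cd\gamma^2)$, when $\sqrt{\log(n)/d}\lesssim\gamma\lesssim1/n$. This range is nonempty only if $d\gtrsim n^2\log n$. They also prove non-benign overfitting for $\gamma\lesssim1/\sqrt{nd}$, and show that the corrupt points are not fitted when $1/n\lesssim\gamma\lesssim1/k$. They conjecture that the last upper bound can be relaxed, and suggest that the two transitions occur at the orders $1/\sqrt{nd}$ and $1/n$.

For the logistic loss, \citet{frei} obtain the exponent $nd\gamma^2$ with smoothed leaky ReLU activations, and \citet{xugu} extend this to a class of activations containing ReLU. Both assume $d\gtrsim n^2\log n$. Two later works go beyond nearly orthogonal data for \emph{leaky} ReLU networks, in which no point can lose its gradient. \citet{karhadkar} prove benign overfitting with the hinge loss for $d\gtrsim n$ and $\gamma\gtrsim1/k$. With leak parameter $\alpha$, they require $k\lesssim\alpha^2n$ and obtain the exponent $\alpha^2d/k$, so their guarantee is empty for ReLU. \citet{hashimoto} treats the exponential loss on mixtures without flipped labels. The quadratic barrier also appears in regression: \citet{dana} prove that ReLU networks of logarithmic width interpolate when $d\gtrsim n^2$, and ask about linear dimension. We do not address their setting. To our knowledge, no earlier result proves benign overfitting of GD for a non-leaky ReLU network on these mixtures with $d=o(n^2)$. Our contributions are the following.
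\begin{enumerate}
\item \textbf{Benign overfitting:} Theorem~\ref{thm:benign} proves convergence to zero loss in dimension as small as $d\asymp n\log n$, for signals as weak as $\sqrt{\log(n)/(nd)}$. It bounds the test error above and below with exponents of order $nd\gamma^2$.
\item \textbf{Non-benign overfitting:} Theorem~\ref{thm:weak} proves the same two bounds for all $\gamma\lesssim1/n$ when $d\gtrsim n^2$. This closes the gap between the benign and non-benign regimes of \citet{george}.
\item \textbf{No-overfitting:} Theorem~\ref{thm:no} shows that the upper limit on $\gamma$ in Theorem~\ref{thm:benign} is sharp. It also removes the restriction $\gamma\lesssim1/k$ and gives the order of the error exponent.
\end{enumerate}

From \citet{george} we take the description of the weights by update counts, the idea of a neuron carrying a point, and the comparison of $\vx$ with $-\vx$ to bound the test error from below. Operator norm bounds on the noise Gram matrix are used by \citet{karhadkar} and \citet{dana}. Leave-one-out trajectories are an established tool in nonconvex estimation \citep{ma}, and our stability inequality for nonsmooth convex functions is a variant of one by \citet{bassily}. That inequality is too coarse during the first iterations, which decide the activation pattern. The pairing argument of Lemma~\ref{lem:pair} covers those iterations.

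\section{Preliminaries}

\subsection{Data model}
Fix a unit vector $\vv\in\mathbb R^d$ and $\gamma\in[0,1)$. Among the indices $[2n]$, a fixed set of $k$ even and $k$ odd indices is \emph{corrupt}, and the others are \emph{clean}. Put $\beta_i=-1$ for corrupt $i$ and $\beta_i=1$ for clean $i$. The training sample is
\[
y_i=\beta_i(-1)^i,\qquad \vx_i=(-1)^i\big(\sqrt\gamma\,\vv+\sqrt{1-\gamma}\,\beta_i\vn_i\big),
\]
where the $\vn_i$ are independent and uniform on the unit sphere of $\vv^\perp$. A test point has a uniform label $y\in\{-1,1\}$ and input $\vx=y(\sqrt\gamma\,\vv+\sqrt{1-\gamma}\,\vn)$, with a fresh noise vector $\vn$.

\subsection{Network architecture, optimization and initialization}
With $\phi(z)=\max\{z,0\}$, the network at iteration $t$ is $f(t,\vx)=\sum_{j=1}^{2m}(-1)^j\phi(\ip{\vw_j^{(t)}}{\vx})$. Point $i$ has loss $\phi(1-y_if(t,\vx_i))$. The pair $(i,j)$ is \emph{active} at $t$ if $\ip{\vw_j^{(t)}}{\vx_i}>0$. It is \emph{updated} at $t$ if, in addition, point $i$ has positive loss. GD with step size $\eta$ is
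\[
\vw_j^{(t+1)}=\vw_j^{(t)}+(-1)^j\eta\sum_{i:\ (i,j)\text{ is updated at }t}y_i\vx_i .
\]
The initial weights are independent of each other and of the data, and uniform on the sphere of radius $\lambda_w>0$. Training terminates at the first iteration $\Tend$ at which no pair is updated. The test error is $\err=\prob_{\vx,y}(yf(\Tend,\vx)\le0)$.

\subsection{Notation}
Let $T_{ij}(t)$ count the iterations $s<t$ at which $(i,j)$ is updated, and let $T_j(t)=(T_{ij}(t))_{i\in[2n]}$. Let $L_i(t)$ count the iterations $s<t$ at which point $i$ has positive loss. Define
\[
g=\frac{\gamma}{1-\gamma},\qquad \kappa=g(n-2k),\qquad \rho=\sqrt{\frac nd},\qquad H=\frac1{\eta m(1-\gamma)} .
\]
We rescale the data and the weights as
\[
\vz_i=\frac{y_i\vx_i}{\sqrt{1-\gamma}}=\beta_i\sqrt g\,\vv+\vn_i,\qquad
\vu_j(t)=\frac{(-1)^j\vw_j^{(t)}}{\eta\sqrt{1-\gamma}}=\vu_j(0)+\sum_lT_{lj}(t)\vz_l .
\]
Let $E$ be the Gram matrix of the $\vn_i$ minus the identity. Then $p_{ij}(t):=\ip{\vu_j(t)}{\vz_i}$ satisfies
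\begin{equation}\label{eq:decomp}
p_{ij}=T_{ij}+\beta_iS_j+I_{ij},\qquad S_j:=g\sum_l\beta_lT_{lj},\qquad I_{ij}:=p_{ij}(0)+(ET_j)_i .
\end{equation}
We call $S_j$ the \emph{signal} of neuron $j$ and $I_{ij}$ the \emph{interference}. A pair $(i,j)$ is \emph{matched} if $y_i=(-1)^j$ and \emph{opposed} otherwise. Each neuron is matched with $n-k$ clean and $k$ corrupt points, and opposed to the same numbers. A matched pair is active iff $p_{ij}>0$, and an opposed pair is active iff $p_{ij}<0$. Point $i$ has positive loss iff
\begin{equation}\label{eq:margin}
M_i:=\sum_{j\text{ matched}}\phi(p_{ij})-\sum_{j\text{ opposed}}\phi(-p_{ij})<mH .
\end{equation}
The positive constants $c,C$ may change from line to line. They depend only on the parameter $\eps$ below, and are absolute in Theorem~\ref{thm:weak}.

\section{Results}

Theorems~\ref{thm:benign} and~\ref{thm:no} share the following setting.

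\begin{assumption}\label{as:main}
Let $\eps\in(0,1/4]$, $\delta\in(0,1/2)$ and $\Lambda=\log(1/(\eta\delta))$. For a sufficiently large constant $K=K(\eps)$,
\[
k\le \frac n{10},\qquad \lambda_w\le\eta\le\frac1{Km^3n^5},\qquad n\ge K\Lambda,\qquad d\ge Kn\Lambda .
\]
\end{assumption}

If $1/\eta$ is polynomial in $n$ and $m$, then $\Lambda\asymp\log(nm/\delta)$. The role of $\kappa$ can be seen from the first iteration, after which every neuron has signal close to $\kappa$. By \eqref{eq:decomp}, a corrupt point that activated a matched neuron at initialization then has $p_{ij}(1)\approx1-\kappa$. We show that the sign of this quantity decides whether the point is eventually fitted. Both theorems are proved by an induction with three steps.
\begin{enumerate}
\item Assuming that a prescribed activation pattern has held so far, bound the interference on every pair.
\item Use this bound to control the signals and the update counts.
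\item Conclude that the pattern holds for one more iteration.
\end{enumerate}
This section gives sketches. Complete proofs are in the appendices.

\subsection{Benign overfitting}
Our main result is proved in Appendix~\ref{app:benign}.

\begin{theorem}\label{thm:benign}
Let Assumption~\ref{as:main} hold, and suppose that $K\log(n/\delta)\le m\le n^2$ and
\[
\gamma\ge K\Big(\sqrt{\frac{\Lambda}{nd}}+\frac{\sqrt m}{d}\Big),\qquad \frac{\gamma(n-2k)}{1-\gamma}\le1-\eps .
\]
Then the following hold with probability at least $1-\delta$ over the sample and the initial weights.
\begin{enumerate}
\item Training terminates, and $\Tend\le Cn/(\eta m)$.
\item Every training point has zero loss at $\Tend$.
\item $c\exp(-Cnd\gamma^2)\le\err\le2\exp(-cnd\gamma^2)$.
\end{enumerate}
\end{theorem}

The range of $\gamma$ is nonempty once $d\gtrsim n(\Lambda+\sqrt m)$. For example, take $m\asymp\log(n/\delta)$ and $\eta\asymp m^{-3}n^{-5}$. Then $d\gtrsim n\log(n/\delta)$ suffices, and for $\kappa=1/2$ the test error is $\exp(-\Theta(d/n))$.

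\begin{proof}[Proof sketch]
The bound $|(ET_j)_i|\le\|E\|\|T_j\|$ is of order $tn/\sqrt d$, which exceeds $T_{ij}(t)\le t$ unless $d\gtrsim n^2$. If $T_j$ were independent of $\vn_i$, the order would be $t\sqrt{n\Lambda/d}$. We recover essentially this smaller order in two ways.

Before any point reaches zero loss, a neuron receives identical updates from many points. If $i$ and $i'$ are two of them, the neuron depends on their noise only through $\vn_i+\vn_{i'}$. Given this sum, the direction of $\vn_i-\vn_{i'}$ is still uniform, so $I_{ij}$ and $I_{i'j}$ are close. A bound on the average interference therefore becomes a bound for each of these points (Lemma~\ref{lem:pair}).

Later the hinge switches different points on and off at different times. However, while the activation pattern holds, GD is a subgradient method for a convex function. Deleting point $i$ then has little effect on the trajectory as seen by the other points, and the trajectory without $i$ is independent of $\vn_i$ (Lemma~\ref{lem:loo}).

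With these bounds we show that $S_j(t)\le(1-\eps/2)t$ until iteration $0.9H$, and that $S_j(t)\le0.8H$ throughout. A corrupt point's own updates therefore outweigh the signal on every matched neuron that it activated initially. Since the update counts are bounded, training terminates, and it can only do so at zero loss.
\end{proof}

\subsection{Non-benign overfitting}
In quadratic dimension we can dispense with the lower bound on $\gamma$ and the upper bound on $m$, and allow a much larger step size. The proof is in Appendix~\ref{app:weak}.

\begin{theorem}\label{thm:weak}
There is an absolute constant $K$ with the following property. Let $\delta\in(0,1/2)$, $k\le n/10$, $n\ge K\log(1/\delta)$, $m\ge K\log(n/\delta)$, $d\ge Kn^2$, $\lambda_w\le\eta\le1/(Km)$ and $0\le\gamma\le1/(Kn)$. Then with probability at least $1-\delta$ the three conclusions of Theorem~\ref{thm:benign} hold, and $\err\ge1/5$ if $\gamma\le c/\sqrt{nd}$.
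\end{theorem}

In this setting, overfitting is thus benign exactly when $nd\gamma^2\to\infty$.

\begin{proof}[Proof sketch]
The Gram matrix of the $\vz_i$ is now diagonally dominant, so counting updates as in \citet{george} is enough. Every point makes about $mH$ updates. We gain the factor $n$ in the exponent by treating the test noise through its inner product with each whole weight vector, instead of with each training point.
\end{proof}

\subsection{No-overfitting}
The next result, proved in Appendix~\ref{app:no}, holds for every $m\ge1$ allowed by Assumption~\ref{as:main}.

\begin{theorem}\label{thm:no}
Let Assumption~\ref{as:main} hold, and suppose that $\gamma(n-2k)/(1-\gamma)\ge1+\eps$ and $\gamma\le1-\eps$. Put
\[
R=\frac{d}{k+1/(n\gamma^2)} .
\]
Then the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item Training terminates, and $\Tend\le Cn/\eta$.
\item At $\Tend$ every clean point has zero loss. Every corrupt point activates no neuron and has loss one.
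\item $\err\le2\exp(-cR)$. If $R\le d/K$, for instance if $k\ge K$, then also $\err\ge c\exp(-CR)$.
\end{enumerate}
\end{theorem}

Under Assumption~\ref{as:main}, this confirms the conjecture of \citet{george} that the no-overfitting outcome persists for $\gamma\gg1/k$. Statement 3 shows that their error bound $\exp(-cd\gamma^2)$ does not persist when $k\ge K$ and $\gamma\gg1/\sqrt k$.

\begin{proof}[Proof sketch]
After one iteration no corrupt point activates a matched neuron, and the signals stay large enough to preserve this. The convex surrogate is now symmetric in neurons of the same sign, which removes the width from the leave-one-out bound. Each corrupt point makes about $H$ updates to each opposed neuron, up to a constant factor, before it becomes inactive for good. These updates produce the term $k$ in $R$.
\end{proof}

\subsection{Comparison of results}
Table~\ref{tab} lists the benign overfitting guarantees with flipped labels, for inputs scaled to unit norm. Theorem~\ref{thm:weak} covers the whole parameter range of the main theorem of \citet{george}, up to the choice of constants. Theorem~\ref{thm:benign} reduces the dimension by a factor of $n$. Together with Theorem~\ref{thm:no}, it places the end of overfitting at $\gamma=1/(n-2k+1)$, up to a factor arbitrarily close to one. Leaky networks have no such transition, since they interpolate any linearly separable sample \citep{karhadkar}. Theorem~\ref{thm:no} does not contain the no-overfitting theorem of \citet{george}, whose stated requirement $d\gtrsim\gamma^{-2}\log n$ is weaker than ours if $n^{-1/2}\ll\gamma\lesssim1/k$.

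\begin{table}[h]
\centering\small
\caption{Benign overfitting guarantees, omitting constants, $\delta$, and logarithms in the range of $\gamma$. The row for Theorem~\ref{thm:benign} takes $m\asymp\log n$ and $1/\eta$ polynomial in $n$.}\label{tab}
\begin{tabular}{lccccc}
\toprule
& Activation & Loss & $d\gtrsim$ & Range of $\gamma$ & Exponent\\
\midrule
\citet{frei} & smooth leaky & logistic & $n^2\log n$ & $(nd)^{-1/2}$ to $1/n$ & $nd\gamma^2$\\
\citet{xugu} & ReLU & logistic & $n^2\log n$ & $(nd)^{-1/2}$ to $1/n$ & $nd\gamma^2$\\
\citet{george} & ReLU & hinge & $n^2\log n$ & $d^{-1/2}$ to $1/n$ & $d\gamma^2$\\
\citet{karhadkar} & leaky & hinge & $n$ & above $1/k$ & $\alpha^2d/k$\\
Theorem~\ref{thm:benign} & ReLU & hinge & $n\log n$ & $(nd)^{-1/2}$ to $1/n$ & $nd\gamma^2$\\
Theorem~\ref{thm:weak} & ReLU & hinge & $n^2$ & $(nd)^{-1/2}$ to $1/n$ & $nd\gamma^2$\\
\bottomrule
\end{tabular}
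\end{table}

\section{Conclusion}
A ReLU network trained on the hinge loss can overfit benignly when the dimension exceeds the sample size by only a logarithmic factor. In the range we study, whether it overfits is decided in the first iteration by the single quantity $\kappa$.

\paragraph{Limitations and future work:} for $n\log n\lesssim d\ll n^2$ we do not treat signals below the lower limit in Theorem~\ref{thm:benign}, where the activation pattern that we prescribe need not hold. We do not know whether the logarithm in the dimension, or the term $\sqrt m/d$, is necessary. Assumption~\ref{as:main} requires a polynomially small step size, and its conditions depend logarithmically on $1/\eta$. Finally, the outer layer is fixed, and the pairing argument relies on the rotational invariance of the noise.

\appendix

\section{Properties of the data and network at initialization}

We first choose a small $\zeta=\zeta(\eps)>0$, and then take $K$ large in terms of $\eps$ and $\zeta$. For Theorem~\ref{thm:weak} we set $\eps=1/4$. The constants $c,C$ do not depend on $\zeta$ or $K$, and $O(\cdot)$ hides absolute constants. Let $Q$ be the orthogonal projection onto $\vv^\perp$. In all three theorems $1+g\le1/\eps$, so
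\[
\|\vu_j(0)\|\le\sqrt{1+g}=\|\vz_i\|\le C .
\]
Since $H\ge K$, every point has positive loss at iteration $0$.

Let $\xi$ be uniform on the unit sphere of a subspace of dimension $D\in\{d-2,d-1,d\}$, and let $e$ be a unit vector in that subspace. The density of $\ip e\xi$ is $c_D(1-x^2)^{(D-3)/2}$, where $c\sqrt d\le c_D\le\sqrt d$. Hence, for $r\ge0$,
\begin{gather}
\prob(|\ip e\xi|\ge r)\le2\exp(-cdr^2),\label{eq:tail}\\
\prob(\ip e\xi\ge r)\ge\tfrac12-r\sqrt d,\qquad \prob(\ip e\xi\ge r)\ge c\exp(-Cdr^2)\quad\text{if }r\le\tfrac12 .\label{eq:anti}
\end{gather}
For the last bound, integrate the density over $[r,r+d^{-1/2}]$. Now take fixed vectors $e_j$, not all zero, and such uniform vectors $\xi_j$, not necessarily independent. The triangle inequality for the sub-Gaussian norm gives
\begin{equation}\label{eq:sum}
\prob\Big(\sum_j|\ip{e_j}{\xi_j}|\ge r\sum_j\|e_j\|\Big)\le2\exp(-cdr^2).
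\end{equation}

\begin{lemma}\label{lem:init1}
Under the hypotheses of any of the three theorems, the following hold with probability at least $1-\delta/4$.
\begin{enumerate}
\item $\|E\|\le C\rho\le1/2$.
\item $\sum_j|\ip{\vu_j(0)}{\vv}|\le Cm\rho$.
\item If $m\ge K\log(n/\delta)$, every point activates at least $0.45m$ matched neurons at iteration $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a $D\times N$ matrix, $D\ge N$, with independent isotropic sub-Gaussian columns of norm $\sqrt D$. With probability at least $1-2\exp(-cr^2)$, all its singular values lie within $C\sqrt N+r$ of $\sqrt D$, where the constants depend only on the sub-Gaussian norm \citep[Theorem 5.58]{vershynin}. Applying this to the columns $\sqrt{d-1}\,\vn_i$ with $r=\sqrt n$ gives Statement 1. Statement 2 is \eqref{eq:sum} with $r=\rho$. Both fail with probability at most $2\exp(-cn)$. Given the data, the initial activations of one point are independent fair coin flips. Hoeffding's inequality and a union bound give Statement 3.
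\end{proof}

\begin{lemma}\label{lem:init2}
Under the hypotheses of Theorem~\ref{thm:benign} or~\ref{thm:no}, the following hold for all $i,j$ with probability at least $1-\delta/4$.
\begin{enumerate}
\item $|p_{ij}(0)|\le C\rho$.
\item $|S_j(1)-\kappa|\le\zeta\kappa$.
\item Suppose $\kappa\le\sqrt{n/\Lambda}$. Divide the points into four classes, according to whether they are clean or corrupt and whether they are matched or opposed to $j$. In each class, the number of points that activate $j$ at iteration $0$ is within $\zeta n$ of half the size of the class.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:tail} and a union bound, with probability at least $1-\delta/8$ all the quantities $|p_{ij}(0)|$ and $|\ip{\vu_j(0)}\vv|/\|Q\vu_j(0)\|$ are at most $C\sqrt{\Lambda/d}$. This gives Statement 1.

Given $\vu_j(0)$, the points activate $j$ independently. By symmetry of the noise, they do so with some probability $q$ for even indices and with probability $1-q$ for odd indices. The conditional mean of $S_j(1)$ is therefore $g(n-2k)=\kappa$. By Hoeffding's inequality, with probability at least $1-\delta/8$ every class count for every neuron is within $C\sqrt{n\Lambda}\le Cn/\sqrt K$ of its conditional mean. Since $gn\le1.25\kappa$, Statement 2 follows. The density bound gives $|q-\frac12|\le C\sqrt{g\Lambda}$. If $\kappa\le\sqrt{n/\Lambda}$ then $g\Lambda\le1.25/\sqrt K$, which proves Statement 3.
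\end{proof}

\section{Supporting lemmas}

In Sections~\ref{sec:convex}--\ref{sec:conv} we assume the hypotheses of Theorem~\ref{thm:benign} (the case $\kappa<1$) or of Theorem~\ref{thm:no} (the case $\kappa>1$). Put
\[
a=g(n-k),\quad b=gk,\quad t_1=\frac H{4(1+\kappa)},\quad t_*=\lceil20nmH\rceil+1,\quad h=\zeta\kappa t_1,\quad \omega=\frac Hn .
\]
The hypotheses give
\begin{equation}\label{eq:params}
\kappa=a-b,\quad b\le\frac a9,\quad a\le\frac{9\kappa}8,\quad h\le\frac{\zeta H}4,\quad H\ge Km^2n^5,\quad \rho\sqrt\Lambda\le\frac{2\min\{\kappa,1\}}{\sqrt K}.
\end{equation}
Lemmas~\ref{lem:pair} and~\ref{lem:loo} each discard a further event of probability at most $\delta/4$. All subsequent arguments are deterministic on the event, of probability at least $1-\delta$, where these two lemmas and Lemmas~\ref{lem:init1} and~\ref{lem:init2} hold.

\subsection{The activation pattern and a convex surrogate}\label{sec:convex}
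We divide the pairs into three kinds.
\begin{itemize}
\item A matched pair is \emph{carrying} if its point is clean. When $\kappa<1$, a matched pair is also carrying if its point is corrupt and it is active at iteration $0$.
\item An opposed pair is \emph{free} if its point is corrupt.
\item Every other pair is \emph{silent}.
\end{itemize}
\emph{The pattern holds} at $t\ge1$ if all carrying pairs are active and all silent pairs are inactive. An iteration $1\le t\le t_*$ is \emph{regular} if the pattern holds at $1,\dots,t-1$ and $T_{ij}(t)\le5H$ for all $i,j$. If $t$ is regular, then so are $1,\dots,t-1$. At a regular $t$ a carrying pair has $T_{ij}\in\{L_i-1,L_i\}$ and a silent pair has $T_{ij}\le1$. If $\kappa<1$ and $i$ is corrupt, these counts are exactly $L_i$ and $0$ respectively.

For a matrix $U$ with rows $\vu_j$, define the convex function
\[
\Phi_i(U)=\phi\Big(mH-\sum_{j:(i,j)\text{ carrying}}\ip{\vu_j}{\vz_i}+\sum_{j:(i,j)\text{ free}}\phi(-\ip{\vu_j}{\vz_i})\Big).
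\]
Let $G_i(U)$ be the subgradient given by the chain rule with $\phi'(0)=0$. The functions $\Phi_i$ and $G_i$ are determined by $\vn_i$ and $U(0)$. If the pattern holds at $s$, the argument of the outer $\phi$ is $mH-M_i(s)$, and so
\begin{equation}\label{eq:subgrad}
U(s+1)=U(s)-\sum_iG_i(U(s)).
\end{equation}
Any sum of the $G_i$ over distinct indices has Frobenius norm at most $\Gamma:=2n\sqrt{2m(1+g)}$. Also $\|U(1)\|_F\le2\Gamma$. The next lemma follows the argument of \citet{bassily}.

\begin{lemma}\label{lem:stable}
Let $\Psi$ be convex and $t\le t_*$. For $1\le s<t$ suppose that
\[
V(s+1)=V(s)-G(s)+F(s),\qquad V'(s+1)=V'(s)-G'(s),
\]
where $G(s)\in\partial\Psi(V(s))$, $G'(s)\in\partial\Psi(V'(s))$, and both increments have norm at most $\Gamma$. If $D=V-V'$ satisfies $\|D(1)\|_F\le4\Gamma$, then
\[
\|D(t)\|_F^2\le\omega^2+2\sum_{s=1}^{t-1}\ip{D(s)}{F(s)} .
\]
\end{lemma}
\begin{proof}
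Convexity gives $\ip{D(s)}{G(s)-G'(s)}\ge0$. Hence $\|D(s+1)\|_F^2\le\|D(s)\|_F^2+2\ip{D(s)}{F(s)}+4\Gamma^2$. Sum over $s$, and note that $16\Gamma^2+4\Gamma^2t_*\le Cm^2n^3H\le\omega^2$ by \eqref{eq:params}.
\end{proof}

When $\kappa>1$, the function $\sum_i\Phi_i$ is invariant under exchanging two rows $j,j'$ of equal parity. Applying Lemma~\ref{lem:stable} with $F=0$ to $U$ and its exchanged copy gives
\begin{equation}\label{eq:sym}
\|\vu_j(t)-\vu_{j'}(t)\|\le\omega\qquad(\kappa>1,\ t\text{ regular},\ j\equiv j'\bmod2).
\end{equation}

\subsection{Bounds on the interference}

\begin{lemma}[Pairing]\label{lem:pair}
Outside a further event of probability at most $\delta/4$, the following holds. If $t$ is regular and every point has positive loss at all iterations before $t$, then $|I_{ij}(t)|\le\zeta\kappa t$ for every pair that is not free.
\end{lemma}
\begin{proof}
We always have $\|ET_j(t)\|\le C\rho\sqrt n\,t$. If $\kappa>\sqrt{n/\Lambda}$, this gives $|I_{ij}(t)|\le C\rho\sqrt\Lambda\,\kappa t\le\zeta\kappa t$. We may therefore assume $\kappa\le\sqrt{n/\Lambda}$.

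Fix $j$, and call a point $l$ free if $(l,j)$ is free. This property is not random. Every other point has a \emph{type} $(\alpha_l,\alpha_l')\in\{0,1\}^2$, where $\alpha_l$ indicates that $(l,j)$ is active at iteration $0$ and $\alpha_l'$ indicates that it is carrying. The type is a function of $\vu_j(0)$ and $\vn_l$. For any assignment of types, consider the recursion that starts from $\tilde T(0)=0$ and satisfies, for $s\ge0$,
\[
\tilde T_l(s+1)=\begin{cases}
\alpha_l+\alpha'_ls,& l\text{ not free},\\[2pt]
\tilde T_l(s)+\mathbf 1\big\{\big\langle\vu_j(0)+\sum_{l'}\tilde T_{l'}(s)\vz_{l'},\,\vz_l\big\rangle<0\big\},& l\text{ free}.
\end{cases}
\]
With the true types, $\tilde T(t)=T_j(t)$ for every $t$ as in the statement.

Fix distinct points $i,i'$ that are not free, and fix $\theta\in\{0,1\}^2$. Run the recursion with type $\theta$ assigned to both $i$ and $i'$, whatever their true types, and with true types for the other points. Then $\tilde T_i=\tilde T_{i'}$. By induction on $s$, both $\tilde T(s)$ and $N(s):=\sum_l\tilde T_l(s)\vn_l$ depend on $(\vn_i,\vn_{i'})$ only through $\vn_i+\vn_{i'}$.

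Condition on this sum, on $U(0)$ and on the other noise vectors. The difference $\vn_i-\vn_{i'}$ has norm at most $2$. It is orthogonal to $\vv$ and to the sum, and its conditional law is invariant under all orthogonal maps fixing these two vectors. Its direction is thus uniform in a subspace of dimension $d-2$. There are at most $C\eta^{-2}$ choices of $(j,i,i',\theta,s)$ with $s\le t_*$. By \eqref{eq:tail}, with probability at least $1-\delta/4$ all of them satisfy
\[
|\ip{\vn_i-\vn_{i'}}{N(s)}|\le C\sqrt{\Lambda/d}\,\|N(s)\| .
\]
When $\|E\|\le1/2$ we have $\|N(s)\|\le2\sqrt n\,s$, so the right side is at most $C\rho\sqrt\Lambda\,s$.

Now let $t$ be as in the statement, and let $i$ have true type $\theta$. The matched clean points have types $(1,1)$ and $(0,1)$, and the opposed clean points have types $(1,0)$ and $(0,0)$. By Lemma~\ref{lem:init2}, at least $n/3$ points have type $\theta$. Since $\|ET_j(t)\|\le C\rho\sqrt n\,t$, one of them, say $i'$, has $|(ET_j(t))_{i'}|\le C\rho t$. If $i'\ne i$, the recursion for $(i,i',\theta)$ uses the true types. As $T_{ij}(t)=T_{i'j}(t)$, we get
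\[
(ET_j(t))_i-(ET_j(t))_{i'}=\ip{\vn_i-\vn_{i'}}{N(t)} .
\]
In either case $|I_{ij}(t)|\le C\rho\sqrt\Lambda\,t$, which is at most $\zeta\kappa t$ by \eqref{eq:params}.
\end{proof}

\begin{lemma}[Leave-one-out]\label{lem:loo}
Outside a further event of probability at most $\delta/4$, we have $|I_{ij}(t)|\le h$ for every regular $t$ and every pair. If $\kappa>1$, then also
\begin{equation}\label{eq:fine}
|I_{ij}(t)|\le C\Big(\sqrt{\Lambda/d}\,\|T_j(t)\|+\rho\max_{j'}T_{ij'}(t)+\rho\omega\Big).
\end{equation}
\end{lemma}
\begin{proof}
Fix $i$. Define $U'(1)=0$ and $U'(s+1)=U'(s)-\sum_{l\ne i}G_l(U'(s))$ for all $s\ge1$. This sequence is independent of $\vn_i$. By \eqref{eq:tail} and a union bound, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:indep}
|\ip{\vn_i}{\vu_j'(s)}|\le C\sqrt{\Lambda/d}\,\|Q\vu'_j(s)\|\qquad\text{for all }i,j\text{ and }s\le t_* .
\end{equation}
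Let $P$ be the orthogonal projection onto the span of $\vv$ and the $\vn_l$ with $l\ne i$. The Gram matrix of these $\vn_l$ has least eigenvalue at least $1/2$, and the $i$-th row of $E$ has norm at most $\|E\|$. Therefore
\[
\|P\vn_i\|\le C\rho,\qquad \nu:=\|P\vz_i\|\le\sqrt g+C\rho .
\]
Put $D_j=P\vu_j-\vu_j'$. Since $P\vu_j=P\vu_j(0)+\sum_{l\ne i}T_{lj}\vz_l+T_{ij}P\vz_i$, taking the inner product with $\vn_i$ gives
\[
(ET_j)_i=\ip{\vn_i}{\vu'_j}+\ip{P\vn_i}{D_j}-\ip{P\vn_i}{\vu_j(0)}-T_{ij}\|P\vn_i\|^2 .
\]
The projections $P$ and $Q$ commute, so $\|Q\vu'_j\|\le\|D_j\|+\|Q\vu_j\|\le\|D_j\|+2\|T_j\|+C$. Using \eqref{eq:indep} and $\Lambda\le n$, we obtain
\begin{equation}\label{eq:loo}
|I_{ij}(t)|\le C\Big(\sqrt{\Lambda/d}\,\|T_j(t)\|+\rho\|D_j(t)\|+\rho^2T_{ij}(t)+\rho\Big).
\end{equation}

It remains to bound $D_j$. Let $t$ be regular and $X=\max_{1\le s\le t}\|D(s)\|_F$. For $l\ne i$, the matrix $G_l(U)$ depends only on the vectors $P\vu_j$, and its rows lie in the range of $P$. Project each row of \eqref{eq:subgrad} by $P$. Lemma~\ref{lem:stable} then applies with $\Psi=\sum_{l\ne i}\Phi_l$, where the $j$-th row of $F(s)$ is $P\vz_i$ if $(i,j)$ is updated at $s$ and zero otherwise. It gives
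\begin{equation}\label{eq:X}
X^2\le\omega^2+2\nu\sum_{s=1}^{t-1}\ \sum_{j:\ (i,j)\text{ updated at }s}\|D_j(s)\| .
\end{equation}

\emph{Case $\kappa<1$.} Point $i$ belongs to a carrying pair by Lemma~\ref{lem:init1}, so $L_i(t)\le5H+1$. The inner sum in \eqref{eq:X} is at most $\sqrt{2m}\,X$, and it is nonzero for at most $L_i(t)$ values of $s$. Thus $X\le\omega+C\nu\sqrt m\,H$, and \eqref{eq:loo} yields
\[
|I_{ij}(t)|\le CH\big(\rho\sqrt\Lambda+\rho^2\sqrt m+\rho\sqrt{gm}\big).
\]
The lower bound on $\gamma$ gives $\kappa\ge0.8n\gamma\ge0.8K(\rho\sqrt\Lambda+\rho^2\sqrt m)$. Since $\sqrt m\le n$, we also have $\rho^2gm\le1.25\kappa\rho^2\sqrt m\le2\kappa^2/K$. Hence $|I_{ij}(t)|\le C\kappa H/\sqrt K$. This is at most $h$, because $t_1\ge H/8$.

\emph{Case $\kappa>1$.} Rows of $U'$ of equal parity coincide. By \eqref{eq:sym}, rows of $D$ of equal parity differ by at most $\omega$. So $\|D_j(s)\|\le x+\omega$, where $x=X/\sqrt m$. With $\tau=\max_{j'}T_{ij'}(t)$, inequality \eqref{eq:X} gives $x^2\le\omega^2+4\nu\tau(x+\omega)$, and hence $x\le\omega+4\nu\tau$. Since $\nu\le C$, \eqref{eq:loo} implies \eqref{eq:fine}. The right side of \eqref{eq:fine} is at most $C\rho\sqrt\Lambda\,H\le\zeta H/8\le h$.
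\end{proof}

\begin{lemma}\label{lem:interf}
Let $t$ be regular. Then every point has positive loss at every iteration $s\le\min\{t,t_1\}$. Moreover $|I_{ij}(t)|\le\zeta\kappa\min\{t,t_1\}$ for every pair that is not free.
\end{lemma}
\begin{proof}
Let $1\le s\le\min\{t,t_1\}$ and suppose that all losses are positive before $s$. We have $|S_j(s)|\le2gns\le2.5\kappa s$. By Lemma~\ref{lem:pair}, every matched pair has $p_{ij}(s)\le(1+3\kappa)s<H$. So all losses are positive at $s$, and the first claim follows by induction. The second claim is Lemma~\ref{lem:pair} if $t\le t_1$ and Lemma~\ref{lem:loo} if $t>t_1$.
\end{proof}

\subsection{Clean points and convergence of training}\label{sec:conv}
Fix a label. Let $\bar L$ be the average of $L_i$ over the $n-k$ clean points with this label, and let $\bar S$ be the average of $S_j$ over the $m$ neurons matched with them. Put $B_j=g\sum_{l\text{ corrupt}}T_{lj}$.

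\begin{lemma}\label{lem:clean}
Let $t$ be regular and $1\le s\le t$. Let $i$ range over the clean points with the fixed label, and $j$ over the neurons matched with them.
\begin{enumerate}
\item $|S_j(s)-a\bar L(s)+B_j(s)|\le a$.
\item If $|I_{ij}|\le h'$ for all these pairs at iterations $1,\dots,t$, then $|L_i(s)-\bar L(s)|\le2h'+3$.
\item Let $s<t$. If some $i$ has positive loss at $s$, then $\bar L(s)+\bar S(s)\le(1+\zeta)H$. If some $i$ has zero loss at $s$, then $\bar L(s)+\bar S(s)\ge(1-\zeta)H$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $n-k$ matched clean points have counts $L_i$ or $L_i-1$, and the $n-k$ opposed clean points have counts $0$ or $1$. This proves Statement 1. For $s<t$ the pattern holds at $s$, so
\[
|M_i(s)/m-L_i(s)-\bar S(s)|\le h'+1 .
\]
If $L_i(s)-L_{i'}(s)\ge2h'+2$, then $M_i(s)\ge M_{i'}(s)$, and the difference $L_i-L_{i'}$ does not increase at this iteration. Otherwise it increases by at most one. It is zero at iteration $1$, which proves Statement 2. Taking $h'=h$ gives $|M_i(s)/m-\bar L(s)-\bar S(s)|\le3h+4\le\zeta H$, and Statement 3 follows from \eqref{eq:margin}.
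\end{proof}

\begin{lemma}\label{lem:stop}
If $t_*$ is regular, then $t_1<\Tend<t_*$. At $\Tend$ every point that belongs to a carrying pair has zero loss, and every carrying pair has $T_{ij}\ge t_1-1$.
\end{lemma}
\begin{proof}
At most $4nm\cdot5H<t_*$ updates occur before $t_*$, so $\Tend<t_*$. Also $\Tend\ge1$, because $S_j(1)>0$. At $\Tend$ the carrying pairs are active but not updated, so their points have zero loss. The other claims follow from Lemma~\ref{lem:interf}.
\end{proof}

\subsection{Bounds on the test error}

\begin{lemma}\label{lem:gen}
Suppose that the conclusions of Lemma~\ref{lem:init1} hold and that training terminates. For a suitable constant $C_1=C_1(\eps)$, define at $\Tend$
\[
\mu=\min_{y=\pm1}\Big\{\sum_{(-1)^j=y}S_j-\sum_{(-1)^j\ne y}\phi(-S_j)\Big\}-C_1m\rho\sqrt g,\qquad
r=\frac{C_1\big(|\sum_jS_j|+m\rho\sqrt g\big)}{\|\sum_jT_j\|}.
\]
\begin{enumerate}
\item If $\mu>0$, then $\err\le2\exp\big(-cd\mu^2/(m+\sum_j\|T_j\|)^2\big)$.
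\item If $\|\sum_jT_j\|\ge C_1m$ and $r\le1/2$, then $\err\ge\max\{\frac14-\frac12r\sqrt d,\ c\exp(-Cdr^2)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a test point put $q_j=\ip{\vu_j}{\sqrt g\,\vv+\vn}=S_j+\sqrt g\ip{\vu_j(0)}\vv+\ip{Q\vu_j}\vn$. Then $yf(\Tend,\vx)$ is a positive multiple of
\[
M(y):=\sum_{(-1)^j=y}\phi(q_j)-\sum_{(-1)^j\ne y}\phi(-q_j)\ \ge\ \mu-\sum_j|\ip{Q\vu_j}\vn| .
\]
Since $\|Q\vu_j\|\le2\|T_j\|+C$, Statement 1 follows from \eqref{eq:sum}.

Next, $M(1)+M(-1)=\sum_jq_j$. If this sum is not positive, then one of the two equally likely labels gives an error. So $\err\ge\frac12\prob(\sum_jq_j\le0)$. The bound $\|E\|\le1/2$ gives $\|\sum_jQ\vu_j\|\ge\|\sum_jT_j\|/\sqrt2-Cm\ge\frac12\|\sum_jT_j\|$. Statement 2 now follows from \eqref{eq:anti}.
\end{proof}

\section{Benign overfitting}\label{app:benign}
Here $\kappa\le1-\eps$, so $a\le9/8$, $b\le1/8$ and $H/8\le t_1\le H/4$.

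\begin{lemma}\label{lem:benign}
For every $1\le t\le t_*$, the pattern holds at $t$, every count $T_{ij}(t)$ is at most $4.9H$, and
\begin{equation}\label{eq:S}
\tfrac13\kappa\min\{t,t_1\}\le S_j(t)\le\min\{0.8,2\kappa\}H\qquad\text{for all }j .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that the claims hold at $1,\dots,t-1$, which is vacuous for $t=1$. Then $t$ is regular.

\emph{Step 1: counts of corrupt points.} A free pair is updated at $1\le s<t$ only if $T_{ij}(s)<S_j(s)+h$. Hence $T_{ij}(t)\le(0.8+O(\zeta))H$ for free pairs. A corrupt point $i$ belongs to $m_i\ge0.45m$ carrying pairs. If it has positive loss at $1\le s<t$, then
\[
mH>M_i(s)\ge m_i\big(L_i(s)-0.8H-h\big)-m(0.8H+h).
\]
So $L_i(t)\le(4.8+O(\zeta))H$. By Lemma~\ref{lem:init2}, each neuron carries at most $k/2+\zeta n$ corrupt points. Since $gn\le1.25a$, it follows that
\begin{equation}\label{eq:B}
B_j(s)\le B_j(t)\le\big(3.2b+O(\zeta a)\big)H\qquad\text{for }s\le t .
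\end{equation}

\emph{Step 2: upper bound on the signal.} Fix $j$, and apply Lemma~\ref{lem:clean} with the label $(-1)^j$. Let $s<t$ be the last iteration at which a clean point with this label has positive loss, so that $\bar L(t)\le\bar L(s)+1$. If $s\ge1$, then Statements 1 and 3 of that lemma and \eqref{eq:B} give
\[
(1+a)\bar L(s)\le(1+3.2b+O(\zeta))H\le(1.4+O(\zeta))H .
\]
This is also true if $s=0$. Therefore
\[
S_j(t)\le a\bar L(t)+a\le\frac a{1+a}(1.4+O(\zeta))H .
\]
As $a/(1+a)\le\min\{9/17,9\kappa/8\}$, the upper bound in \eqref{eq:S} follows. Statement 2 of Lemma~\ref{lem:clean} shows that clean points have $L_i(t)\le1.5H$. With Step 1, all counts are at most $4.9H$.

\emph{Step 3: lower bound on the signal.} Suppose first that no clean point with label $(-1)^j$ has zero loss before $t$. Then $S_j$ increases by at least $a-2b\ge7\kappa/8$ at each of the iterations $1,\dots,t-1$. By Lemma~\ref{lem:init2}, $S_j(t)\ge7\kappa t/8$. Suppose instead that such a point has zero loss at some $1\le s<t$. Lemma~\ref{lem:clean} gives $(1+a)\bar L(s)\ge(1-O(\zeta))H$. Since $\bar L$ is nondecreasing,
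\[
S_j(t)\ge a\bar L(s)-B_j(t)-a\ge aH\Big(\frac8{17}-\frac{3.2}9-O(\zeta)\Big)\ge\frac{\kappa H}{10}\ge\frac{\kappa t_1}3 .
\]
This proves \eqref{eq:S}.

By Lemma~\ref{lem:interf}, we now have $S_j(t)>|I_{ij}(t)|$ for all pairs that are not free. Every clean point therefore has $p_{ij}(t)>0$ for all $j$, so its matched pairs are active and its opposed pairs are inactive. A silent pair with a corrupt point is matched and has $T_{ij}(t)=0$, so $p_{ij}(t)<0$ and the pair is inactive.

\emph{Step 4: corrupt points remain carried.} Let $(i,j)$ be a carrying pair with $i$ corrupt. At any iteration $1\le s\le\min\{t-1,0.9H\}$, every corrupt point $l$ has $M_l(s)\le m(s+h)<mH$. Thus $L_l(t)\ge\min\{t,0.9H\}$. If $t>0.9H$, then $p_{ij}(t)\ge0.9H-0.8H-h>0$, as required.

Let $t\le0.9H$. Then all corrupt points have positive loss before $t$, and $T_{ij}(t)=t$. Since $|I_{ij}(t)|\le\zeta t$, it suffices to prove
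\begin{equation}\label{eq:speed}
S_j(t)\le(1-\eps/2)t .
\end{equation}
For $t=1$ this follows from Lemma~\ref{lem:init2}. As $\eps\le1/4$, we may assume that $t\ge2$ and $S_j(t)>7t/8$.

We claim that all but $\zeta n$ of the free pairs $(l,j)$ have $T_{lj}(t)\ge t/2$. Take one with $T_{lj}(t)\le(t-1)/2$, and let $s<t$ be the last iteration at which it is not updated. Then
\[
0\le T_{lj}(s)=T_{lj}(t)-(t-1-s)\le s-\frac{t-1}2 .
\]
In particular $s\ge1$ and $t-s\le(t+1)/2$. Point $l$ has positive loss at $s$, so the pair is inactive and $p_{lj}(s)\ge0$. While the pattern holds, $S_j$ increases by at most $a\le9/8$ per iteration. Consequently
\[
I_{lj}(s)\ge S_j(s)-T_{lj}(s)\ge\frac{7t}8-\frac98(t-s)-s+\frac{t-1}2=\frac{3t}8-\frac12-\frac{t-s}8\ge\frac{5t-9}{16}\ge\frac t{32}.
\]
Since $|p_{lj}(0)|\le C\rho$, the quantity
\[
V_l:=\sum_{s'=0}^{t-1}\big|\big(E(T_j(s'+1)-T_j(s'))\big)_l\big|
\]
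is at least $t/64$. On the other hand, the triangle inequality gives $\|(V_l)_{l\in[2n]}\|\le t\|E\|\sqrt{2n}$. So there are at most $C\rho^2n\le\zeta n$ such points $l$, which proves the claim.

By Lemma~\ref{lem:init2}, clean points have made at most $(n-k)t+2\zeta n$ updates to neuron $j$. By the same lemma, the corrupt points that $j$ carries have made at least $(k/2-\zeta n)t$ updates. By the claim, its free pairs have made at least $(k-\zeta n)t/2$. Hence $S_j(t)\le(a-b+O(\zeta))t=(\kappa+O(\zeta))t$. This gives \eqref{eq:speed}, so the pattern holds at $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:benign}]
By Lemma~\ref{lem:benign}, $t_*$ is regular. Every point belongs to a carrying pair, so Lemma~\ref{lem:stop} shows that training terminates at zero loss. Moreover $\Tend\le\sum_iL_i(\Tend)\le10nH\le Cn/(\eta m)$.

At $\Tend$ we have $\kappa H/24\le S_j\le2\kappa H$ and $\|T_j\|\le C\sqrt n\,H$. Every matched clean pair has $T_{ij}\ge t_1-1$, so $\|\sum_jT_j\|\ge cm\sqrt n\,H$. Also $\rho\sqrt g\le\kappa$. Lemma~\ref{lem:gen} therefore applies with $\mu\ge cm\kappa H$ and $r\le C\kappa/\sqrt n\le1/2$. Since $d\kappa^2/n\asymp nd\gamma^2$, Statement 3 follows.
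\end{proof}

\section{Non-benign overfitting}\label{app:weak}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
We use only the event of Lemma~\ref{lem:init1}. Write
\[
p_{ij}=T_{ij}+X_{ij},\qquad X_{ij}=p_{ij}(0)+\sum_l(g\beta_i\beta_l+E_{il})T_{lj}.
\]
Here $|p_{ij}(0)|\le2$ and $\sum_l|g\beta_i\beta_l+E_{il}|\le2gn+\sqrt{2n}\,\|E\|\le\zeta$.

We show by induction on $t$ that $L_i(t)\le3H$ for all $i$, and that every matched pair that is active at $0$ is active at $t$. This is clear for $t=0$. If it holds before $t$, then $|X_{ij}(s)|\le4\zeta H$ for all pairs and all $s\le t$. Let $(i,j)$ be matched and active at $0$, so that $T_{ij}(t)=L_i(t)$. If $L_i(t)=t$, then $p_{ij}(t)\ge p_{ij}(0)+(1-\zeta)t>0$. Otherwise $i$ had zero loss at some $s<t$. One of its matched pairs then had $p_{ij'}(s)\ge H$, so $L_i(s)\ge(1-4\zeta)H$ and $p_{ij}(t)\ge(1-8\zeta)H>0$. Next, if $i$ has positive loss at $s<t$, then \eqref{eq:margin} gives
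\begin{equation}\label{eq:weak}
0.45mL_i(s)\le\sum_{j\text{ matched}}T_{ij}(s)<(1+8\zeta)mH .
\end{equation}
Hence $L_i(t)\le3H$, which completes the induction.

At most $6nH$ iterations have a point with positive loss, and each of them has an update. So training terminates at zero loss, with $\Tend\le6nH$.

An opposed pair is updated only if $T_{ij}<4\zeta H$, so its final count is $O(\zeta H)$. Zero loss gives $\sum_{j\text{ matched}}T_{ij}(\Tend)\ge(1-4\zeta)mH$. Inequality \eqref{eq:weak}, at the last iteration where $i$ has positive loss, bounds the same sum by $(1+O(\zeta))mH$. For either label $y$ we therefore have
\[
\sum_{(-1)^j=y}S_j-\sum_{(-1)^j\ne y}\phi(-S_j)\ge g\big((n-k)-2k-O(\zeta n)\big)mH\ge\tfrac12gnmH .
\]
Also $|\sum_jS_j|\le3gnmH$, $\sum_j\|T_j\|\le Cm\sqrt n\,H$ and $\|\sum_jT_j\|\ge cm\sqrt n\,H$.

We now apply Lemma~\ref{lem:gen}. If $nd\gamma^2\ge1$, then $gn\ge\rho$, so $\mu\ge gnmH/3$ and the upper bound on $\err$ follows. If $nd\gamma^2<1$, that bound is trivial for $c\le\log2$. Finally $r\sqrt d\le C(\gamma\sqrt{nd}+\sqrt g)$, and $g\le2/(Kn)$. Thus $r\le1/2$, and both lower bounds on $\err$ follow.
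\end{proof}

\section{No-overfitting}\label{app:no}
Here $1+\eps\le\kappa\le a\le n/\eps\le\zeta H$ and $H/8\le\kappa t_1\le H/4$. All matched pairs with a corrupt point are silent.

\begin{lemma}\label{lem:no}
For every $1\le t\le t_*$, the pattern holds at $t$, every count $T_{ij}(t)$ is at most $2H$, and
\begin{equation}\label{eq:S2}
(1-\zeta)\kappa\min\{t,t_1\}\le S_j(t)\le1.1H\qquad\text{for all }j .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that the claims hold at $1,\dots,t-1$, so that $t$ is regular. A free pair is updated at $1\le s<t$ only if $T_{ij}(s)<S_j(s)+h$. Its count at $t$ is thus at most $1.2H$, and $B_j(t)\le b(1.2H+1)$. A clean point has positive loss at $1\le s<t$ only if $L_i(s)<H+h+1$. So all counts at $t$ are at most $2H$.

For $t=1$, \eqref{eq:S2} follows from Lemma~\ref{lem:init2}. Let $s=t-1\ge1$, fix $j$, and use Lemma~\ref{lem:clean} with the label $(-1)^j$. Since $S_j=\sqrt g\ip{\vu_j-\vu_j(0)}\vv$, inequality \eqref{eq:sym} gives $|S_j(s)-\bar S(s)|\le C(\omega+1)\le\zeta H$.

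The signal $S_j$ increases at iteration $s$ only if a matched clean point has positive loss. In that case $S_j(s)\le(1+2\zeta)H$, and the increase is at most $a$. This proves the upper bound in \eqref{eq:S2}.

If all matched clean points have positive loss at $s$, then $S_j(t)\ge S_j(s)+a-b=S_j(s)+\kappa$, and the lower bound is inherited from $s$. Otherwise $\bar L(s)\ge(1-2\zeta)H-S_j(s)$. Substituting this into $S_j(s)\ge a\bar L(s)-B_j(s)-a$ gives
\[
(1+a)S_j(s)\ge aH\Big(1-\frac{1.2}9-O(\zeta)\Big)\ge0.8aH .
\]
As $a\ge1$, we get $S_j(t)\ge0.4H-b\ge H/4\ge\kappa t_1$. This proves \eqref{eq:S2}.

By Lemma~\ref{lem:interf}, every pair that is not free satisfies
\[
S_j(t)-|I_{ij}(t)|\ge(1-2\zeta)\kappa\min\{t,t_1\}\ge(1-2\zeta)(1+\eps)>1 .
\]
So $p_{ij}(t)>0$ for every clean $i$. A matched pair with a corrupt point has $T_{ij}(t)\le1$, and hence $p_{ij}(t)<0$. The pattern therefore holds at $t$.
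\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
By Lemmas~\ref{lem:no} and~\ref{lem:stop}, we have $t_1<\Tend<t_*\le Cn/\eta$, and clean points have zero loss at $\Tend$. A corrupt point activates no matched neuron, so its loss is positive. Since no pair is updated at $\Tend$, it activates no neuron at all. This proves Statements 1 and 2.

From now on all quantities are evaluated at $\Tend$. We have $H/9\le S_j\le1.1H$. Free pairs are inactive, so they have $T_{ij}\ge S_j-h\ge H/10$. Matched clean pairs have $T_{ij}\ge t_1-1\ge cH/\kappa$. With $\sigma=\sqrt k+\sqrt n/\kappa$, it follows that
\[
\Big\|\sum_jT_j\Big\|\ge cmH\sigma .
\]
For a matching upper bound, put $Y=\max_j\|T_j\|$ and $L_{\max}=\max_{i\text{ clean}}L_i$. Statement 1 of Lemma~\ref{lem:clean} gives $\bar L\le CH(1/\kappa+k/n)$ for either label. Counts are nondecreasing, so by \eqref{eq:fine} Statement 2 of that lemma applies with
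\[
h'=C\big(\sqrt{\Lambda/d}\,Y+\rho L_{\max}+\rho\omega\big).
\]
Thus $L_{\max}\le CH(1/\kappa+k/n)+2h'+3$. Since $\rho$ is small and $1\le\omega\le CH/\kappa$, this implies
\[
L_{\max}\le CH\Big(\frac1\kappa+\frac kn\Big)+C\sqrt{\Lambda/d}\,Y .
\]
Therefore $Y\le\sqrt{2n}\,L_{\max}+2H\sqrt{2k}\le CH\sigma+C\rho\sqrt\Lambda\,Y$. By \eqref{eq:params}, $Y\le CH\sigma$.

We have $H\sigma\ge cK$, so Lemma~\ref{lem:gen} applies with $\mu\ge cmH$, $m+\sum_j\|T_j\|\le CmH\sigma$ and $r\le C/\sigma$. Finally $\kappa\asymp n\gamma$, with constants depending on $\eps$, and so $d/\sigma^2\asymp R$. In particular $R\le d/K$ ensures $r\le1/2$. This proves Statement 3.
\end{proof}

\end{document}
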